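# A Short Proof of Global Convergence of Inexact Trust Region Methods for Systems of Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lukšan and Vlček proved that their inexact trust region methods converge to a solution of a nonlinear system, provided that the Jacobian matrix is bounded and Lipschitz continuous and its approximations satisfy uniform two-sided bounds and an accuracy condition along the steps. We give a short self-contained proof of this theorem, which obtains the whole conclusion by summing one inequality between consecutive steps. The proof does not need the bound on the Jacobian matrix and also yields an R-linear rate. A convexity argument gives the corresponding theorem for steps computed, without breakdown, by the well-preconditioned GMRES or smoothed CGS method.

**Keywords**

Nonlinear equations, trust region methods, global convergence, inexact Jacobians, Krylov subspace methods

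**AMS classification.** 65H10

## 1 Introduction

Consider the system

$$f(x)=0, \tag{1.1}$$

where $f:\mathcal R^n\to\mathcal R^n$ has a continuous Jacobian matrix $J(x)$. Vector norms are Euclidean and matrix norms are spectral. Given a starting point $x_1$ and numbers $\overline F\ge\|f(x_1)\|$ and $\overline\Delta>0$, put

$$\mathcal D=\{x+s:\ \|f(x)\|\le\overline F,\ \|s\|\le\overline\Delta\}.$$

Lukšan and Vlček (Ref.1) impose two assumptions on $f$. We keep their labels.

**A1:** *There is $\overline J$ such that $\|J(x)\|\le\overline J$ for all $x\in\mathcal D$.*

**A2:** *There is $\overline L>0$ such that $\|J(y)-J(x)\|\le\overline L\|y-x\|$ for all $x,y\in\mathcal D$.*

They study trust region methods in which the Jacobian matrix is replaced by an approximation $A_i$ and the linearized system is solved inexactly. Their main result (Ref.1, Theorem 1) states that the whole sequence of iterates converges to a solution of (1.1) if A1, A2 and assumption A4 below hold. These methods accept every step that reduces $\|f\|$, however slightly, and may enlarge the radius by an arbitrary factor (up to $\overline\Delta$) after a successful step. A proof has to control the total length of the steps in spite of both features.

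The proof in Ref.1, modelled on that of Powell (Ref.2), has three stages. First, the steps are bounded from below by passing to $\frac12\|f\|^2$, its quadratic model and a Lipschitz estimate for its gradient. Second, the residuals are shown to tend to zero by contradiction. Third, the steps are summed in blocks between successful iterations. Each of the last two stages is divided according to whether there are finitely or infinitely many successful iterations.

We keep the lower bound, but derive it from the triangle inequality, so that the squared residual, the quadratic model, the gradient and A1 all disappear. We replace the second and third stages by the single inequality

$$\|s_{i+1}\|\le\overline\beta\|s_i\|+K\big(\|f(x_i)\|-\|f(x_{i+1})\|\big), \tag{1.2}$$

where $s_i$ is the $i$-th step and $\overline\beta<1$ and $K$ are constants. It holds at every iteration, and its sum proves the theorem.

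The individual devices have precedents. Eisenstat and Walker (Ref.3) compare actual and predicted decreases of the unsquared residual norm for exact Jacobian matrices. Inductive lower bounds on the radius are standard, see for example Ref.4, Lemma 2.4. Inequalities of the form (1.2) give finite length of descent sequences in Ref.5, and weighted sums of the objective function and a power of the radius serve as potentials in Ref.6. Our contribution is the observation that (1.2) holds for the methods of Ref.1.

Streamlined trust region analyses for unconstrained minimization are given in Refs.4 and 7. The main algorithm of Ref.4 ties the radius to a stationarity measure. Theorem 3.2 of Ref.7 permits arbitrary enlargement of the radius, but retains the division into finitely and infinitely many successful iterations, and its conclusion concerns gradients rather than iterates. We know of no earlier simplification of the proof in Ref.1, and our comparisons refer to that report.

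Section 2 contains the statement and the proof of the main theorem. Section 3 gives a short proof of its application to the GMRES and the smoothed CGS methods (Ref.1, Theorem 3). No result of the cited papers is used in the proofs.

Remark on notation: We write $\mathcal N=\{1,2,\ldots\}$, $f_i=f(x_i)$, $J_i=J(x_i)$ and

$$P_i=\|f_i\|-\|A_is_i+f_i\|,\qquad \rho_i=\frac{\|f_i\|-\|f(x_i+s_i)\|}{P_i}.$$

The predicted decrease $P_i$ is denoted by $-L_i(s_i)$ in Ref.1.

## 2 Trust region methods

We first recall the class of methods and the assumption on the matrices $A_i$, both in the full generality of Ref.1.

**Definition 1** *Let $0\le\overline\omega<1$, $0<\underline\sigma\le1/2$, $0<\underline\beta\le\overline\beta<1$ and $0<\underline\rho<1/2$. A trust region method (T) generates points $x_i$, steps $s_i$ and radii $0<\Delta_i\le\overline\Delta$, $i\in\mathcal N$, subject to the following conditions.*

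*T1: The steps satisfy*

$$\|s_i\|\le\Delta_i, \tag{2.1}$$

$$\|s_i\|<\Delta_i\ \Rightarrow\ \|A_is_i+f_i\|\le\overline\omega\|f_i\|, \tag{2.2}$$

$$P_i\ge2\underline\sigma\|A_is_i\|. \tag{2.3}$$

*T2: If $\rho_i>0$, then $x_{i+1}=x_i+s_i$. Otherwise $x_{i+1}=x_i$.*

*T3: The radii satisfy*

$$\rho_i<\underline\rho\ \Rightarrow\ \underline\beta\|s_i\|\le\Delta_{i+1}\le\overline\beta\|s_i\|, \tag{2.4}$$

$$\rho_i\ge\underline\rho\ \Rightarrow\ \Delta_i\le\Delta_{i+1}\le\overline\Delta. \tag{2.5}$$

**A4:** *There are constants $0<\underline A\le\overline A$ such that*

$$\underline A\|s_i\|\le\|A_is_i\|\le\overline A\|s_i\|,\quad i\in\mathcal N. \tag{2.6}$$

*There are also constants $\underline J>0$ and $0<\overline\vartheta<\underline J\gamma/(1+\gamma)$, where $\gamma=(1-2\underline\rho)\underline\sigma$, such that*

$$\|J_is_i\|\ge\underline J\|s_i\|,\qquad\|(A_i-J_i)s_i\|\le\overline\vartheta\|s_i\| \tag{2.7}$$

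*whenever $\|s_i\|=\Delta_i$ and $\rho_i<\underline\rho$.*

If some $f_i=0$, the method stops at a solution, so we suppose that $f_i\ne0$ for all $i$. Then $s_i\neq0$ by (2.2). Put $a=2\underline\sigma\,\underline A$. From (2.3), (2.6) and T2 we have

$$0<a\|s_i\|\le P_i\le\|f_i\|,\qquad\|f_{i+1}\|\le\|f_i\|\le\overline F. \tag{2.8}$$

In particular, $\rho_i$ is well defined and the segment from $x_i$ to $x_i+s_i$ lies in $\mathcal D$. The upper bound on $\overline\vartheta$ in A4 says that $\gamma(\underline J-\overline\vartheta)>\overline\vartheta$. Since $2(1-\underline\rho)\underline\sigma>\gamma$, it implies

$$\kappa:=2(1-\underline\rho)\underline\sigma(\underline J-\overline\vartheta)-\overline\vartheta>0. \tag{2.9}$$

**Lemma 1** *If A2 and A4 hold for method (T), then there is $c>0$ such that $\|s_i\|\ge c\|f_i\|$ for all $i\in\mathcal N$.*

**Proof** Put

$$b=\min\left(\frac{1-\overline\omega}{\overline A},\ \frac{2\kappa}{\overline L\,\overline F},\ \frac{\|s_1\|}{\|f_1\|}\right),\qquad c=\underline\beta\,b.$$

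(a) We show that $\|s_i\|\ge b\|f_i\|$ if $\|s_i\|<\Delta_i$ or $\rho_i<\underline\rho$. If $\|s_i\|<\Delta_i$, then $\overline A\|s_i\|\ge\|A_is_i\|\ge(1-\overline\omega)\|f_i\|$ by (2.6) and (2.2). In the remaining case (2.7) applies, so $\|A_is_i\|\ge(\underline J-\overline\vartheta)\|s_i\|$. By (2.3), the triangle inequality and the Taylor estimate given by A2,

$$\begin{aligned}
2(1-\underline\rho)\underline\sigma(\underline J-\overline\vartheta)\|s_i\|
&\le(1-\rho_i)P_i=\|f(x_i+s_i)\|-\|A_is_i+f_i\|\\
&\le\|f(x_i+s_i)-f_i-J_is_i\|+\|(J_i-A_i)s_i\|\\
&\le\tfrac12\overline L\|s_i\|^2+\overline\vartheta\|s_i\|.
\end{aligned}$$

Hence $\|s_i\|\ge2\kappa/\overline L\ge b\|f_i\|$.

(b) The lemma holds for $i=1$. Suppose that it holds for $i$. If $\|s_{i+1}\|<\Delta_{i+1}$, it holds for $i+1$ by (a). Otherwise T3 gives

$$\|s_{i+1}\|=\Delta_{i+1}\ge
\begin{cases}
\underline\beta\|s_i\|\ge c\|f_i\| & \text{if }\rho_i<\underline\rho,\text{ by (a)},\\
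\|s_i\|\ge c\|f_i\| & \text{if }\rho_i\ge\underline\rho,\text{ by induction},
\end{cases}$$

and $\|f_i\|\ge\|f_{i+1}\|$ completes the induction. □

**Theorem 1** *If A2 and A4 hold for method (T), then $\sum_{i=1}^\infty\|s_i\|<\infty$, and $x_i\to x^\star$ for some $x^\star$ with $f(x^\star)=0$.*

**Proof** If $\rho_i<\underline\rho$, then $\|s_{i+1}\|\le\overline\beta\|s_i\|$ by (2.1) and (2.4). If $\rho_i\ge\underline\rho$, the step is accepted, and (2.8) and Lemma 1 give

$$\|f_i\|-\|f_{i+1}\|=\rho_iP_i\ge\underline\rho\,a\|s_i\|\ge\underline\rho\,ac\|f_{i+1}\|\ge\underline\rho\,a^2c\|s_{i+1}\|.$$

Both terms on the right of (1.2) are nonnegative, so (1.2) holds in either case with $K=1/(\underline\rho\,a^2c)$. Summing it over $i=1,\ldots,m$, we obtain

$$(1-\overline\beta)\sum_{i=1}^m\|s_i\|\le\|s_1\|+K\|f_1\|$$

for every $m$. Since $\|x_{i+1}-x_i\|\le\|s_i\|$, the points $x_i$ converge to some $x^\star$. Since $\|f_i\|\le\|s_i\|/c\to0$, we have $f(x^\star)=0$. □

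This completes the proof of Theorem 1 of Ref.1, without assumption A1. Inequality (1.2) also gives a rate of convergence.

**Corollary 1** *Under the assumptions of Theorem 1, there is $0<q<1$ such that $\|f_i\|=O(q^i)$ and $\|x_i-x^\star\|=O(q^i)$.*

**Proof** Put $V_i=\|s_i\|+K\|f_i\|$. Then (1.2) reads $(1-\overline\beta)\|s_i\|\le V_i-V_{i+1}$, and $V_i\le(1+K/c)\|s_i\|$ by Lemma 1. Hence $V_{i+1}\le qV_i$ with $q=1-(1-\overline\beta)c/(c+K)$. Finally, $\|f_i\|\le V_i/K$ and $\|x_i-x^\star\|\le\sum_{k\ge i}\|s_k\|\le V_i/(1-\overline\beta)$. □

The restriction $\underline\rho<1/2$ and the value of $\gamma$ were used only to obtain (2.9). All three results therefore remain valid for $0<\underline\rho<1$, with $\gamma$ in A4 replaced by the larger number $2(1-\underline\rho)\underline\sigma$.

## 3 Iterative solution of linear subproblems

We now verify T1 for steps obtained by truncating an iterative method for $As+f=0$. Until Theorem 2, the outer index $i$ is suppressed and $j$ counts inner iterations. Let $C$ be a nonsingular preconditioner, and put $B=AC^{-1}$, $s_1=0$ and $r_j=As_j+f$. We need only the following defining properties of the two methods considered in Ref.1.

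- In the GMRES method (Ref.8), $s_{j+1}$ minimizes $\|As+f\|$ over the subspace $C^{-1}\mathrm{span}\{f,Bf,\ldots,B^{j-1}f\}$.
- In the smoothed CGS method (Ref.9; Ref.1, Algorithm 3), $s_{j+1}$ minimizes $\|As+f\|$ over the vectors $\overline s_{j+1}+\lambda(s_j-\overline s_{j+1})+\mu C^{-1}p_j$, $\lambda,\mu\in\mathcal R$. Here $\overline s_{j+1}$ and $p_j$ come from the CGS recurrences, and $p_1=f$.

The truncation rule is that of Ref.1 and goes back to Steihaug (Ref.10).

**Rule 1** *Stop at the first $j\ge1$ for which $\|s_{j+1}\|\ge\Delta$ or $\|r_{j+1}\|\le\overline\omega\|f\|$. If $\|s_{j+1}\|<\Delta$, return $s=s_{j+1}$. Otherwise return the point $s$ of the segment $[s_j,s_{j+1}]$ with $\|s\|=\Delta$.*

As in Ref.1, to say that a step is determined by Rule 1 presupposes that the inner iteration reaches this index without breakdown. Such a step satisfies (2.1) and (2.2) by construction.

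**Lemma 2** *Let $\|I-B\|\le\overline\nu<1$ and $\eta=(1-\overline\nu)/(1+\overline\nu)$. If $s$ is determined by Rule 1 from the GMRES or the smoothed CGS method, then*

$$\|As+f\|+\eta\|As\|\le\|f\|. \tag{3.1}$$

**Proof** In both methods, $-C^{-1}f$ is a candidate for $s_2$, and $s_j$ is a candidate for $s_{j+1}$. For the smoothed CGS method, take $(\lambda,\mu)=(1,-1)$ and $(1,0)$, respectively. Thus $\|r_j\|\le\|f-Bf\|\le\overline\nu\|f\|$ for $j\ge2$, and consequently $\|As_j\|\le(1+\overline\nu)\|f\|$. These two bounds give (3.1) for $s_j$, $j\ge2$, and (3.1) also holds for $s_1=0$. Its left side is convex in $s$, so it holds on every segment $[s_j,s_{j+1}]$. □

**Theorem 2** *Let $\|I-A_iC_i^{-1}\|\le\overline\nu<1$ for all $i\in\mathcal N$, and let the steps $s_i$ be determined by Rule 1 from the GMRES or the smoothed CGS method. Then T1 holds whenever $0<2\underline\sigma\le\eta=(1-\overline\nu)/(1+\overline\nu)$. If these steps are used in method (T) and A2 and A4 hold, then $x_i\to x^\star$ and $f(x^\star)=0$.*

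**Proof** Rule 1 gives (2.1) and (2.2), and Lemma 2 gives (2.3). Now apply Theorem 1. □

Theorem 2 contains Theorem 3 of Ref.1. There, (2.3) is obtained with the smaller constant $2\underline\sigma=\eta^2/8$, and both A1 and a uniform bound on $\|J_i^{-1}\|$ (assumption A3 of that report) are assumed in addition.
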